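# The Exchange Rate Between Wasserstein and Divergence Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large a 1-Wasserstein neighborhood of a baseline latent distribution must be for its counterfactual bounds to contain those from a Kullback-Leibler (KL) neighborhood of radius $\varepsilon$. With $d$ latent shocks, transport-entropy inequalities give a radius of order $\sqrt{d\varepsilon}$, which is sharp for the neighborhoods themselves. We show that bounds on outcome probabilities behave differently. In multinomial choice models, and in entry games with a common competitive effect, a radius proportional to $\varepsilon$ suffices. The constant does not depend on the number of alternatives or firms, the covariates, the parameters, or equilibrium selection. In the logit model the two neighborhoods, imposed given the covariates, yield the same identified set of structural parameters at the same radius, and this property characterizes logit. The linear rate is optimal and has no converse. With heterogeneous competitive effects it fails, and the radius must grow almost like $\sqrt d$.

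*Keywords:* Counterfactuals, Partial Identification, Sensitivity Analysis, Transport Inequalities

## 1 Introduction

Counterfactual predictions from structural models depend on a latent distribution that is usually chosen for convenience. A natural response is to report the range of predictions over a neighborhood of that distribution. Christensen and Connault (2023) define the neighborhood by a divergence, and Gu and Russell (2023) define it by a Wasserstein distance. Gu and Russell set their 1-Wasserstein program beside the KL program in a multinomial choice model and an entry game, and conclude that neither approach appears to be a special case of the other. This leaves the two radii without a common scale. If a conclusion survives a Wasserstein radius of $\rho$, how much divergence robustness has been established?

The standard answer compares the neighborhoods. For $d$ independent standard normal shocks and the $\ell_1$ cost used by Gu and Russell, Talagrand's (1996) inequality gives
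$$W_1(\nu,Q)\le\sqrt{2d\,\mathrm{KL}(\nu\mid Q)}, \tag{1.1}$$
with equality when all means are shifted by the same amount. On this reading a Wasserstein radius $\rho$ buys a KL radius of only $\rho^2/(2d)$.

This paper compares the identified sets instead. Our main result is that, in both models, a Wasserstein radius $\rho$ buys a KL radius proportional to $\rho$, whatever the dimension. The baseline may be any product of positive log-concave densities. The alternatives to it may have arbitrary dependence, and firms may select among equilibria in any way. The result covers every parameter determined by the joint distribution of observed and counterfactual outcomes.

The reason is that most of the transport counted in (1.1) changes nobody's decision. Displacing a shock by $t$ costs about $t^2$ in divergence. It matters only when the shock is within $t$ of a threshold, so the transport needed to reproduce its effect is also about $t^2$. The difficulty is that thresholds are endogenous, and a perturbed distribution may steer them toward the shocks. We show that this can happen when competitive effects are heterogeneous, and that (1.1) is then nearly the correct rate.

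We also find a case of exact agreement. In the logit model, the Wasserstein distance needed to rationalize a vector of choice probabilities equals its KL divergence from the model's prediction. Finally, we use the results to interpret the radii in the airline application of Gu and Russell.

### 1.1 Relevant Literature

The closest general results are the transport-entropy inequalities of Marton (1986), Maurey (1991) and Talagrand (1996); see Gozlan (2007). We use the sequential coupling of Marton and Talagrand, and the Maurey-Talagrand inequality for the Laplace distribution. Such inequalities control the entire displacement, so they cannot give a bound on $W_1$ that is linear in the divergence. Namkoong (2026) studies local sensitivity under transport restrictions through the gradient of the influence function. Our comparison is global, and allows partial identification and discontinuous outcomes. We know of no earlier dimension-free linear comparison of the two kinds of bounds.

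The logit result rests on the representation of the conjugate surplus function as an optimal transport value, due to Galichon and Salanié (2022) and Chiong et al. (2016). The resulting expression is the Fenchel-Young loss of Blondel et al. (2020), used for estimation by Lin et al. (2026). Our addition is that it is a Wasserstein falsification radius. The converse is a relative of the characterizations of KL among Bregman divergences in Amari (2009) and Jiao et al. (2014).

Several other ideas are borrowed. Regret is used as a transport cost by Liu and Liu (2026), and its quadratic behavior near a threshold is familiar from classification (Audibert and Tsybakov (2007)). Leave-one-out thresholds appear in the isolation lemma of Mulmuley et al. (1987). The monotonicity we use in the entry game goes back to Berry (1992).

## 2 Methodology

### 2.1 Main Assumptions and Examples

The researcher knows the distribution of $(Y,Z)$, where the outcome $Y$ has finite support and the covariates $Z$ have countable support. For each $\theta\in\Theta$, the closed set $\mathcal U(y,z,\theta)\subset\mathbb R^d$ collects the latent values at which outcome $y$ can occur. A counterfactual replaces $Z$ by a known function $\check Z$ of $Z$. Both $W_1$ and $\mathrm{dist}$ refer to the $\ell_1$ norm.

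**Assumption 2.1.** *The baseline is $Q=F_1\otimes\cdots\otimes F_d$, where each $F_k$ has a positive log-concave density $f_k$ on $\mathbb R$.*

The scale of the baseline is measured by
$$\kappa:=\max_k\sup_x\frac{F_k(x)(1-F_k(x))}{f_k(x)},$$
which is finite because $f_k\circ F_k^{-1}$ is concave. It equals $1$ for standard Gumbel or logistic shocks. For standard normal shocks it equals $\sqrt{\pi/8}$, since $4\Phi(x)(1-\Phi(x))\le e^{-x^2/2}$ with equality at zero.

**Example 1** (Multinomial Choice). There are $d=J\ge2$ alternatives with mean utilities $v(z,\theta)\in\mathbb R^J$, and
$$\mathcal U(y,z,\theta)=\{u: v_y+u_y\ge v_j+u_j\ \text{ for all }j\}.$$

**Example 2** (Entry Game). There are $d=K$ firms. Firm $k$ earns zero if it stays out, and
$$z_k^\top\beta+\delta\sum_{l\ne k}y_l-u_k,\qquad \delta\le0,$$
if it enters. The set $\mathcal U(y,z,\theta)$ consists of the $u$ at which $y\in\{0,1\}^K$ is a Nash equilibrium.

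**Definition 2.1.** *A structure is a value $\theta$ and a random vector $(Y,Z,U,Y^\star)$ that matches the distribution of $(Y,Z)$ and satisfies $U\in\mathcal U(Y,Z,\theta)\cap\mathcal U(Y^\star,\check Z,\theta)$ a.s. Its prediction is the pair formed by $\theta$ and the distribution of $(Y,Z,Y^\star)$. The sets $\mathcal I_W(\rho)$ and $\mathcal I_{KL}(\varepsilon)$ collect the predictions of structures satisfying, respectively,*
$$\mathbb E[W_1(P_{U|Z},Q)]\le\rho\qquad\text{and}\qquad\mathbb E[\mathrm{KL}(P_{U|Z}\mid Q)]\le\varepsilon.$$
*Their projections on $\Theta$ are $\Theta_W(\rho)$ and $\Theta_{KL}(\varepsilon)$.*

Bounds on a parameter $\mathbb E[\varphi(Y,Z,Y^\star,\theta)]$ are its extreme values over these sets. We impose no auxiliary moment conditions on $U$.

**Remark 2.1.** Requiring $U$ to be independent of $Z$, as in the divergence approach, gives a subset of $\mathcal I_{KL}(\varepsilon)$. Gu and Russell require only $W_1(P_U,Q)\le\rho$, which by convexity gives a superset of $\mathcal I_W(\rho)$. An inclusion $\mathcal I_{KL}(\varepsilon)\subset\mathcal I_W(\rho)$ therefore also orders those two sets of bounds.

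### 2.2 Identification Results for Multinomial Choice

For $U'\sim Q$, let $G(v):=\mathbb E[\max_j(v_j+U'_j)]$, and let $G^*$ be its convex conjugate. The baseline choice probabilities are $q(v):=\nabla G(v)$. Define
$$B(p,v):=G(v)+G^*(p)-p^\top v,$$
and let $p(z)$ denote the observed choice probabilities.

**Theorem 2.1.** *Suppose Assumption 2.1 holds in Example 1.*

*(i) The smallest value of $W_1(\nu,Q)$ among distributions $\nu$ that can generate choice probabilities $p$ at mean utilities $v$ is $B(p,v)$.*

*(ii) If the baseline shocks are standard Gumbel, then for every $\rho\ge0$,*
$$\Theta_W(\rho)=\Theta_{KL}(\rho)=\big\{\theta:\mathbb E\big[\mathrm{KL}\big(p(Z)\mid q(v(Z,\theta))\big)\big]\le\rho\big\}.$$

*(iii) Let $D_\phi$ be a $\phi$-divergence with $\phi''(1)\in(0,\infty)$. Suppose $B(p,v)=h(D_\phi(p\mid q(v)))$ for some function $h$, all $v$ and all positive $p$. Then there are $\sigma>0$ and $c\in\mathbb R^J$ such that $q_j(v)\propto e^{(v_j+c_j)/\sigma}$ and $B(p,v)=\sigma\,\mathrm{KL}(p\mid q(v))$.*

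In the logit model, $\Theta_W(\rho)$ is thus an upper contour set of the expected log-likelihood, and the smallest nonempty set consists of its maximizers. Part (iii) shows that no other choice model gives exact agreement with a divergence, even after the radius is relabeled.

### 2.3 Comparing the Counterfactual Bounds

A counterfactual requires the same latent vector to support two outcomes, so Theorem 2.1 does not apply. We proceed in two steps.

**Step 1: Coupling the Shocks**

Fix $\nu$ with $H:=\mathrm{KL}(\nu\mid Q)<\infty$. The *Knothe coupling* draws $U'\sim Q$ and then sets $U_k=T_k(U'_k)$ for $k=1,\dots,d$. Here $T_k$ is the increasing map from $F_k$ to the conditional distribution, under $\nu$, of coordinate $k$ given $U_1,\dots,U_{k-1}$. Let $H_k$ be the KL divergence of that conditional distribution from $F_k$, and let $\Delta:=U-U'$.

Then $U\sim\nu$, and the chain rule gives $\sum_k\mathbb E[H_k]=H$. Both $T_k$ and $H_k$ are functions of $U'_1,\dots,U'_{k-1}$.

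**Lemma 2.1.** *Suppose Assumption 2.1 holds, and let $t$ be any measurable function of $U'_{-k}$. Then, for a universal constant $C_0$,*
$$\mathbb E\big[|U'_k-t|\,\mathbb 1\{t\text{ lies between }U'_k\text{ and }U_k\}\mid U'_{-k}\big]\le\kappa H_k, \tag{2.1}$$
$$\mathbb E\big[|\Delta_k|\,\mathbb 1\{|U'_k-t|\le3|\Delta_k|\}\mid U'_{-k}\big]\le C_0\kappa H_k. \tag{2.2}$$

The first inequality prices the crossing of a threshold, and the second also prices near misses. Both can be summed over $k$ without loss.

**Step 2: Keeping the Displacements That Matter**

We now move $U'$ only as far as is needed to support the outcomes generated by $U$.

**Theorem 2.2.** *Suppose Assumption 2.1 holds, and fix $\theta$ and $z_1,\dots,z_m$. Let $(U,U')$ be the Knothe coupling, and let $Y_1,\dots,Y_m$ be any random outcomes with $U\in\mathcal U(Y_s,z_s,\theta)$ a.s. for each $s$. Then, for a universal constant $C$,*
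$$\mathbb E\Big[\mathrm{dist}\Big(U',\bigcap_{s=1}^m\mathcal U(Y_s,z_s,\theta)\Big)\Big]\le\begin{cases}C\kappa m^2H&\text{in Example 1,}\\ C\kappa mH&\text{in Example 2.}\end{cases}$$

The entry game is the harder case. Its thresholds depend on the number of entrants under $U$, which is not a function of $U'_{-k}$. The proof shows that changing this number by $j$ requires displacements of total size about $j^2|\delta|$, all of the kind controlled by (2.2). This outweighs what can be gained by steering the thresholds.

Taking $m=2$ gives the main result.

**Theorem 2.3.** *Suppose Assumption 2.1 holds in Example 1 or Example 2. Then for every $\varepsilon\ge0$,*
$$\mathcal I_{KL}(\varepsilon)\subset\mathcal I_W(4C\kappa\varepsilon).$$

**Remark 2.2.** The inclusion does not rely on letting $U$ depend on $Z$. If $Z$ has finite support $\mathcal Z$ and independence is imposed on both sides, it holds with the constant from Theorem 2.2 at $m=2|\mathcal Z|$. If indifferent firms must enter, as in Gu and Russell, it holds at every strictly larger radius.

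The theorem also forces Wasserstein bounds to open quickly, even when the budget is shared among many shocks.

**Corollary 2.1.** *In the setting of Theorem 2.3, suppose some structure has $U\sim Q$ independent of $Z$. Let $\varphi$ take values in $[0,1]$, and compute $\bar\varphi:=\mathbb E[\varphi]$ and $V:=\mathbb E[\mathrm{Var}(\varphi\mid Y,Z)]$ under that structure. Then the Wasserstein bounds at radius $\rho$ contain*
$$\bar\varphi\pm\min\big\{V,\sqrt{\rho V/(4C\kappa)}\big\}.$$

We have not optimized $C$, and the value produced by the proof is of order $10^4$. For small games the following explicit bound is more useful.

**Proposition 2.1.** *Suppose Assumption 2.1 holds. Suppose that, given $(z,\theta)$, the possible observed and counterfactual outcomes depend on each $u_k$ only through its position relative to at most $L$ fixed thresholds. Then $\mathcal I_{KL}(\varepsilon)\subset\mathcal I_W(\kappa L\varepsilon)$.*

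### 2.4 Limits of the Comparison

**Proposition 2.2.** *Each of the following holds in a model with no covariates and a single parameter value.*

*(i) For every $c<2$, there are one-firm models with a logistic baseline and arbitrarily small $\varepsilon$ for which $\mathcal I_{KL}(\varepsilon)\not\subset\mathcal I_W(c\varepsilon)$.*

*(ii) For every $\rho>0$ and $\varepsilon<\infty$, there is a one-firm model with a logistic baseline for which $\mathcal I_W(\rho)\not\subset\mathcal I_{KL}(\varepsilon)$.*

*(iii) Replace $\delta\sum_{l\neq k} y_l$ in Example 2 by $\sum_{l\ne k}\delta_{kl}y_l$ with $\delta_{kl}\le0$, and let $Q=N(0,I)$. For a universal $c>0$ and arbitrarily large $K$, there is a game in which $\mathcal I_{KL}(1/2)$ is nonempty but $\mathcal I_W(c\sqrt{K/\log K})$ is empty.*

Part (i) shows that the linear rate is optimal, and that the constant in Proposition 2.1 is exact for binary logit. Part (ii) shows that the ranking goes in one direction only. Part (iii) shows that discreteness of the outcomes is not enough for Theorem 2.3.

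**Remark 2.3.** The restriction to outcome-based parameters is also needed. The surplus $\mathbb E[\max_j(v_j+U_j)]$ changes by at most $\rho$ over a Wasserstein neighborhood. A common shift of normal or Gumbel shocks leaves all choices unchanged and moves the surplus by order $\sqrt\varepsilon$.

## 3 Application: Reading the Airline Radii

Gu and Russell apply Example 2 to the data of Ciliberto and Tamer (2009), with six firms and, in one specification, $Q=N(0,I)$. Each firm has six observed and six counterfactual thresholds. Proposition 2.1 therefore converts a KL radius $\varepsilon$ into a Wasserstein radius of at most $7.53\,\varepsilon$. A Wasserstein radius of $0.01$ covers a KL radius of $1.3\times10^{-3}$, about 160 times what (1.1) gives.

Their Table 1 reports empty bounds for this specification at $\rho=0.83$. Emptiness involves only the six observed thresholds, so the conversion factor is about $3.76$. If that finding is taken as a population statement, setting aside sampling and numerical error, then no distribution within KL divergence $0.22$ of the baseline fits the data on their parameter space. Inequality (1.1) excludes only divergences up to $0.057$.

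## 4 Conclusion

In multinomial choice and in entry games with a common competitive effect, 1-Wasserstein bounds on outcome probabilities contain the KL bounds at a proportional radius, regardless of the size of the model. Two quantitative questions remain open. We do not know the best constant in Theorem 2.3, or whether $m^2$ can be replaced by $m$ in Theorem 2.2.

# Supplementary Material

## S.1 Background Material

Write $\mathrm{kl}(a\mid b)$ for the KL divergence between Bernoulli distributions with means $a$ and $b$. Besides the chain rule and data processing, we use the following facts.

**Fact 1** (Maurey (1991), Talagrand (1996); Theorem 37 in the arXiv version of Gozlan (2007)). Let $\Psi$ be the Laplace distribution, with density $e^{-|x|}/2$. There is a universal $c_0$ such that, for every distribution $\mu$ on $\mathbb R$, the infimum of $\mathbb E[\min\{|X-X'|,|X-X'|^2\}]$ over couplings of $\mu$ and $\Psi$ is at most $c_0\mathrm{KL}(\mu\mid\Psi)$.

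**Fact 2.** On $\mathbb R$, the increasing coupling minimizes the expectation of any nonnegative convex function of $X-X'$. Moreover, $W_1$ is the $L^1$ distance between distribution functions.

**Fact 3** (Kantorovich duality; Villani (2009) Theorem 5.10, Galichon and Salanié (2022)). The maximum of $\mathbb E[U'_Y]$ over couplings of $Y\sim p$ and $U'\sim Q$ is attained and equals $-G^*(p)$.

**Fact 4** (Schwarz). A continuous function $g$ on an open interval is affine if $g(x+t)+g(x-t)-2g(x)=o(t^2)$ at every $x$.

## S.2 Proofs

### S.2.1 Proofs of the Results in the Main Text

*Proof of Theorem 2.1.* (i) The regret $\max_j(v_j+u_j)-v_y-u_y$ is 1-Lipschitz in $\ell_1$ and vanishes exactly where $y$ is optimal. Raising $u_y$ by the regret makes $y$ optimal. Hence the regret is the distance from $u$ to the set where $y$ is optimal. The smallest Wasserstein distance is therefore the minimum of
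$$\mathbb E\big[\max_j(v_j+U'_j)-v_Y-U'_Y\big]$$
over couplings of $Y\sim p$ and $U'\sim Q$. By Fact 3 this is $B(p,v)$.

(ii) For Gumbel shocks, $G(v)=\log\sum_je^{v_j}+\gamma$ and $G^*(p)=\sum_jp_j\log p_j-\gamma$, where $\gamma$ is Euler's constant. Thus $B(p,v)=\mathrm{KL}(p\mid q(v))$.

Ties are $Q$-null, so data processing shows that any $\nu$ generating $p$ has $\mathrm{KL}(\nu\mid Q)\ge\mathrm{KL}(p\mid q(v))$. Equality holds when $d\nu/dQ=p_j/q_j(v)$ on the region where $j$ is chosen. Apply both minimizations at each $z$ and average.

(iii) Every positive probability vector $q$ equals $q(v)$ for some $v$, because $G^*$ is finite on the simplex and so has a subgradient at $q$. For $a\neq0$ with $\sum_ja_j=0$,
$$B(q+ta,v)=G^*(q+ta)-G^*(q)-t\,a^\top v,\qquad D_\phi(q+ta\mid q)=\frac{\phi''(1)t^2}2\sum_j\frac{a_j^2}{q_j}+o(t^2).$$
A convex function on a segment has a second-order expansion at some interior point. Applying this to $G^*$, and using continuity of $t\mapsto D_\phi(q+ta\mid q)$, shows that $h(s)/s$ has a finite limit as $s\downarrow0$. Write the limit as $\sigma/\phi''(1)$. Then for every positive $q$ and every such $a$,
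$$G^*(q+ta)+G^*(q-ta)-2G^*(q)=\sigma t^2\sum_j a_j^2/q_j+o(t^2).$$
By Fact 4, $G^*(p)-\sigma\sum_jp_j\log p_j$ is affine on the open simplex.

Since $v$ is a subgradient of $G^*$ at $q(v)$, there is a fixed $c$ such that $v_j+c_j-\sigma\log q_j(v)$ does not depend on $j$. This holds for all $v$, which rules out $\sigma=0$. Both conclusions follow. ■

*Proof of Lemma 2.1.* Conditioning on $U'_{-k}$ fixes $t$, $T_k$ and $H_k$, and leaves $X:=U'_k$ with distribution $F_k$. Drop the index $k$, and let $\tilde F$ be the distribution function of $T(X)$. It is continuous, so $\tilde F(T(x))=F(x)$.

For (2.1), set $a=F(t)$ and $b=\tilde F(t)$. Up to a null set, $t$ lies between $X$ and $T(X)$ exactly when $F(X)$ lies between $a$ and $b$. Since $(F^{-1})'(p)\le\kappa/(p(1-p))$, the expectation is
$$\int_a^b\big(F^{-1}(p)-F^{-1}(a)\big)dp\le\kappa\int_a^b\Big(\log\frac p{1-p}-\log\frac a{1-a}\Big)dp=\kappa\,\mathrm{kl}(b\mid a)\le\kappa H.$$
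The oriented integrals are nonnegative for either ordering of $a$ and $b$.

For (2.2), let $g:=\Psi^{-1}\circ F$ and $s(x):=|g(T(x))-g(x)|$. We split the expectation according to whether $s(X)>1$.

*Large displacements.* We have $g'=f/\min\{F,1-F\}\ge1/(2\kappa)$, so $|\Delta|\le2\kappa s$. The pair $(g(X),g(T(X)))$ is the increasing coupling of $\Psi$ with a distribution at divergence $H$ from $\Psi$. Since $(s-1/4)_+\le\min\{s,s^2\}$, Facts 1 and 2 give $\mathbb E[(s-1/4)_+]\le c_0H$. Hence
$$\mathbb E[|\Delta|\mathbb 1\{s>1\}]\le3c_0\kappa H.$$

*Small displacements.* Suppose $s(x)\le1$, and let $y$ lie between $x$ and $T(x)$. The functions $\log\Psi$ and $\log(1-\Psi)$ are 1-Lipschitz, so $F(y)\ge F(x)/e$ and $1-F(y)\ge(1-F(x))/e$. Concavity and nonnegativity of $f\circ F^{-1}$ then give $f(y)\ge f(x)/e$. By data processing on the event $(-\infty,T(x)]$,
$$H\ge\mathrm{kl}\big(F(x)\mid F(T(x))\big)=\int_x^{T(x)}\frac{(F(y)-F(x))f(y)}{F(y)(1-F(y))}dy\ge\frac1\kappa\int_x^{T(x)}(F(y)-F(x))dy\ge\frac{f(x)\Delta(x)^2}{2e\kappa}.$$
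Thus $|\Delta(x)|\psi(x)\le\eta$, where $\psi:=\sqrt f$ and $\eta:=\sqrt{2e\kappa H}$. Applying Lemma S.2.1 on each side of $t$,
$$\mathbb E\big[|\Delta|\mathbb 1\{s\le1,\ |X-t|\le3|\Delta|\}\big]\le\eta\int\psi(x)\mathbb 1\{|x-t|\psi(x)\le3\eta\}dx\le6e\eta^2.$$
This proves (2.2) with $C_0=3c_0+12e^2$. ■

*Proof of Theorem 2.2 for Example 1.* Fix one market with mean utilities $v$, and put $x':=v+U'$. Let $i$ be the alternative chosen under $U$, let $k$ maximize $x'$, and let $R:=x'_k-x'_i$.

Suppose $R>0$. Optimality of $i$ gives $R\le\Delta_i-\Delta_k$, so $|\Delta_l|\ge R/2$ for some $l\in\{i,k\}$. Set $t_l:=\max_{j\ne l}x'_j$. Then $t_i-x'_i=R$ and $0\le x'_k-t_k\le R$. In all cases, therefore,
$$R\le2\sum_l|\Delta_l|\,\mathbb 1\{|x'_l-t_l|\le2|\Delta_l|\}.$$
Each $t_l$ is a function of $U'_{-l}$, so (2.2) gives $\mathbb E[R]\le2C_0\kappa H$.

Now consider $m$ markets, with mean utilities $v^s$ and regrets $R_s$. The vector $U'+\lambda$ supports all $m$ choices exactly when
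$$\lambda_{Y_s}\ge\lambda_j+c_s(j)\quad\text{for all }s,j,\qquad c_s(j):=v^s_j+U'_j-v^s_{Y_s}-U'_{Y_s}\le R_s.$$
For each $(s,j)$, draw an edge from $j$ to $Y_s$ with weight $c_s(j)$. Since $\lambda=\Delta$ solves the system, no cycle has positive weight. Let $\lambda_i$ be the largest weight of a path ending at $i$, allowing the empty path. This is a nonnegative solution, and it vanishes outside $\{Y_1,\dots,Y_m\}$.

The largest weight is attained by a simple path, which uses at most one edge from each market. Hence $\|\lambda\|_1\le m\sum_sR_s$, whose expectation is at most $2C_0\kappa m^2H$. ■

*Proof of Theorem 2.2 for Example 2.* The sets $\mathcal U(Y_s,z_s,\theta)$ are products of intervals with a common point. The distance to their intersection is thus at most the sum of the distances, and we may take $m=1$. If $\delta=0$, the claim follows from (2.1). Suppose $\delta<0$.

*Part 1: Notation.* Define
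$$w_k:=\frac{z_k^\top\beta-U_k}{|\delta|},\qquad w'_k:=\frac{z_k^\top\beta-U'_k}{|\delta|},\qquad D_k:=|w_k-w'_k|.$$
Almost surely no $w_k$ or $w'_k$ is an integer. If $Y$ has $N$ entrants, equilibrium means that entrants have $w_k\ge N-1$ and the other firms have $w_k\le N$. For integers $n$, set
$$r_k(n):=|w'_k-n|\,\mathbb 1\{n\text{ lies between }w'_k\text{ and }w_k\},\qquad S(n):=\sum_kr_k(n).$$
Then
$$\mathrm{dist}(U',\mathcal U(Y,z,\theta))\le|\delta|\big(S(N-1)+S(N)\big). \tag{S.1}$$

Let $b(n):=\#\{k:w'_k>n\}$, and let $N'$ be the smallest integer $n\ge0$ with $b(n)\le n$. Since $b$ is nonincreasing, for each $n\geq 0$,
$$N'=n\iff b(n)\le n\le b(n-1). \tag{S.2}$$
Define $N'_k$ in the same way with firm $k$ deleted. It is a function of $U'_{-k}$. Deleting a firm lowers $b$ by at most one, so $N'\in\{N'_k,N'_k+1\}$. For each fixed integer $i$, two applications of (2.2) then give
$$|\delta|\,\mathbb E[\Pi_i]\le2C_0\kappa H,\qquad\text{where }\ \Pi_i:=\sum_kD_k\mathbb 1\{|w'_k-N'-i|\le3D_k\}. \tag{S.3}$$

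*Part 2: A pathwise bound.* Take $n\in\{N-1,N\}$ and write $n=N'+j$. If $|j|\le3$, then $S(n)\le\Pi_j$. For $|j|\ge4$ we claim that
$$j^2\le3(\Pi_0+\Pi_{-1}). \tag{S.4}$$

Suppose $j\ge4$. At least $N$ firms have $w_k>N-1$, and at most $N'$ have $w'_k>N'$. So at least $N-N'\ge j$ firms have $w'_k<N'$ and $w_k>N'+j-1$. This gives $\Pi_0\ge j(j-1)$.

Suppose $j\le-4$. At least $N'$ firms have $w'_k>N'-1$, and at most $N$ have $w_k>N$. So at least $N'-N\ge|j|-1$ firms have $w'_k>N'-1$ and $w_k<N'-|j|+1$. This gives $\Pi_{-1}\ge(|j|-1)(|j|-2)$. In both cases (S.4) follows.

Next split $S(n)$ by the size of its terms. If $r_k(n)>|j|/2$, then
$$|w'_k-N'|\le r_k(n)+|j|\le3r_k(n)\le3D_k,$$
so these terms sum to at most $\Pi_0$. The remaining terms sum to
$$M_j:=\sum_k\xi_{kj},\qquad\xi_{kj}:=r_k(N'+j)\,\mathbb 1\{r_k(N'+j)\le|j|/2\}.$$

*Part 3: Controlling all the $M_j$ at once.* Let $\mathcal B$ record $N'$ and, for each $k$, which of the intervals
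$$(-\infty,N'-1],\qquad(N'-1,N'],\qquad(N',\infty)$$
contains $w'_k$. By (S.2), every atom of $\mathcal B$ is a product of intervals. Given $\mathcal B$, the $w'_k$ are therefore independent, and each has its baseline distribution restricted to its interval. Let $\pi_k$ be the baseline probability of that interval.

Let $\mathcal F_k$ be generated by $\mathcal B$ and $U'_1,\dots,U'_k$. For a fixed integer $j$ with $|j|\geq4$, the variable $\xi_{kj}$ is $\mathcal F_k$-measurable. Given $\mathcal F_{k-1}$, the map $T_k$ and the level $N'+j$ are fixed, and $U'_k$ has density at most $f_k/\pi_k$. By (2.1),
$$A_j:=\sum_k\mathbb E[\xi_{kj}\mid\mathcal F_{k-1}]\le A:=\frac\kappa{|\delta|}\sum_k\frac{H_k}{\pi_k}.$$
Given $U'_{-k}$, there are at most two possible values of $N'$, and hence at most six possible intervals for firm $k$. Each contributes at most one to $\mathbb E[1/\pi_k\mid U'_{-k}]$. Since $H_k$ is a function of $U'_{-k}$,
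$$|\delta|\,\mathbb E[A]\le6\kappa H. \tag{S.5}$$

Put $\lambda:=2/|j|$ and $X:=\lambda(M_j-2A_j)$. Since $\lambda\xi_{kj}\in[0,1]$ and $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E[e^{\lambda\xi_{kj}}\mid\mathcal F_{k-1}]\le\exp\big(2\lambda\,\mathbb E[\xi_{kj}\mid\mathcal F_{k-1}]\big).$$
Iterating gives $\mathbb E[e^X]\le1$. Also $\mathbb E[X]=-\lambda\mathbb E[A_j]$, so
$$\mathbb E[e^X-1-X]\le\lambda\mathbb E[A].$$
By convexity, $e^x-1-x\ge(e^a-1)(x-a)_+$ for $a\ge0$. Taking $a=\lambda j^2=2|j|$ yields
$$\mathbb E[(M_j-2A_j-j^2)_+]\le\frac{\mathbb E[A]}{e^{2|j|}-1}.$$
Hence $\Gamma:=\sum_{|j|\ge4}(M_j-2A_j-j^2)_+$ satisfies $\mathbb E[\Gamma]\le\mathbb E[A]$. Moreover, $M_j\le2A+j^2+\Gamma$ simultaneously for all $|j|\ge4$.

*Part 4: Conclusion.* By Parts 2 and 3, both $S(N-1)$ and $S(N)$ are at most
$$\sum_{|i|\le3}\Pi_i+4\Pi_0+3\Pi_{-1}+2A+\Gamma,$$
whichever equilibrium is selected. By (S.1), (S.3) and (S.5), the expected distance is at most $(56C_0+36)\kappa H$. ■

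*Proof of Theorem 2.3 and Remark 2.2.* Take a structure with $\mathbb E[\mathrm{KL}(P_{U|Z}\mid Q)]\le\varepsilon$. Given $Z=z$, generate $(U,U')$ from the Knothe coupling for $P_{U|Z=z}$. Then draw $(Y,Y^\star)$ from the structure's conditional distribution given $(U,Z)$.

Let $U''$ be a measurable choice of a point nearest to $U'$ in $\mathcal U(Y,Z,\theta)\cap\mathcal U(Y^\star,\check Z,\theta)$. This closed set contains $U$, so it is nonempty. Replacing $U$ by $U''$ gives a structure with the same prediction. Since $U'\sim Q$ given $Z$, Theorem 2.2 gives
$$\mathbb E[W_1(P_{U''|Z},Q)]\le\mathbb E\|U''-U'\|_1\le4C\kappa\varepsilon.$$

If $U$ is independent of $Z$, use a single coupling and draw observed and counterfactual outcomes for every $z\in\mathcal Z$. Project $U'$ on the intersection of all $2|\mathcal Z|$ sets, and draw $Z$ independently afterwards. Then $U''$ is independent of $Z$.

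Finally, all inequalities defining the sets hold strictly at $U$ almost surely. Moving $U''$ an arbitrarily small distance toward $U$ therefore removes all ties. ■

*Proof of Corollary 2.1.* Let $g:=\varphi-\mathbb E[\varphi\mid Y,Z]$. For $|t|\le1$, reweight the distribution of $(Y,Z,U,Y^\star)$ by $1+tg$. This preserves the distribution of $(Y,Z)$ and the support restrictions, and changes $\mathbb E[\varphi]$ by $tV$. By data processing and $\mathrm{KL}\le\chi^2$, the new prediction lies in $\mathcal I_{KL}(t^2V)$. Apply Theorem 2.3 with the largest $|t|\le1$ such that $4C\kappa t^2V\le\rho$. ■

*Proof of Proposition 2.1.* Use the construction in the proof of Theorem 2.3. The thresholds cut $\mathbb R^d$ into boxes, and $U$ lies almost surely in the interior of one of them. The closure of that box supports both outcomes. In coordinate $k$, the distance from $U'$ to the box is either zero or $|U'_k-t|$ for a threshold $t$ between $U'_k$ and $U_k$. Sum (2.1) over thresholds and coordinates. ■

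*Proof of Proposition 2.2.* For (i) and (ii), let $\Lambda$ be the logistic distribution function. The firm's entry threshold is $0$ in the data and $s>0$ in the counterfactual.

(i) Let $d\nu/d\Lambda$ equal $1+2t$ on $(-\infty,0]$ and $1-2t$ elsewhere. The observed and counterfactual entry probabilities are $p=1/2+t$ and $\check p=\Lambda(s)+2t(1-\Lambda(s))$. The divergence is $\varepsilon=\mathrm{kl}(p\mid1/2)\sim2t^2$ as $t\downarrow0$.

Any distribution function generating the same probabilities is at least $p$ on $[0,\infty)$ and at least $\check p$ on $[s,\infty)$. For small $t$ we have $\Lambda^{-1}(p)<s$. By Fact 2, its distance from $\Lambda$ is then at least
$$\int_0^{\Lambda^{-1}(p)}(p-\Lambda)+\int_s^{\Lambda^{-1}(\check p)}(\check p-\Lambda)=\mathrm{kl}(p\mid1/2)+\mathrm{kl}(\check p\mid\Lambda(s))\sim(1+e^{-s})\varepsilon.$$
Choose $s$ with $1+e^{-s}>c$.

(ii) Let $r:=2\sqrt\rho$ and $s<r$, and move the baseline mass on $(0,r)$ to the point $s/2$. This costs at most $r^2/4=\rho$. The firm then switches from staying out to entering with probability $\Lambda(r)-1/2$. Any distribution reproducing this probability has divergence at least $\mathrm{kl}(\Lambda(r)-1/2\mid\Lambda(s)-1/2)$, which tends to infinity as $s\downarrow0$.

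(iii) Fix $t\in(0,1]$ and $M:=100/t$. Let $r$ be the smallest integer with $(2^r-1)t/2\ge2M$, so that $r=O(\log(2/t))$. A block consists of a firm $0$ and $r$ pairs of firms, indexed by $l=0,\dots,r-1$.

Each paired firm earns $M-2My'-u$ from entry, where $y'$ is its partner's action. A pair always has an equilibrium. When both of its shocks lie in $[-M,M]$, either firm can be the sole entrant. Firm $0$ affects no other firm, and earns $\tau-u_0$ from entry, where
$$\tau:=M-\frac t2\sum_{l=0}^{r-1}2^ly_l$$
and $y_l$ is the action of the first firm in pair $l$.

Let $U_0\sim N(-t,1)$ and keep the other shocks at the baseline, so that the divergence is $t^2/2$. By Chebyshev's inequality, all shocks lie in $[-M,M]$ except with probability at most $(2r+2)/M^2\le t/50$. When they do, select an equilibrium in which $U_0\le\tau\le U_0+t/2$ and firm $0$ enters. Otherwise select any equilibrium.

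Any $U''$ supporting the same outcomes has $U''_0\le\tau$ whenever firm $0$ enters. Hence $\mathbb P(U''_0\le x)\ge\Phi(x+t/2)-t/50$ for all $x$. By Fact 2,
$$W_1(P_{U''_0},\Phi)\ge\int_{-1}^0\Big(\Phi(x+t/2)-\Phi(x)-\frac t{50}\Big)dx\ge\frac{t\,\Phi'(1)}2-\frac t{50}\ge\frac t{10}.$$

Now take $n$ independent blocks with $t=n^{-1/2}$. The divergence is $1/2$. The $\ell_1$ Wasserstein distance is at least the sum of the marginal distances, and so at least $\sqrt n/10$. Since $K=n(2r+1)=O(n\log 2n)$, the claim follows. ■

### S.2.2 Proof of a Supporting Result

**Lemma S.2.1.** *If $\psi$ is positive, continuous, log-concave and integrable on $[0,\infty)$, then for every $a\ge0$,*
$$\int_0^\infty\psi(r)\,\mathbb 1\{r\psi(r)\le a\}\,dr\le ea.$$

*Proof of Lemma S.2.1.* We may assume $a>0$. The function $r\psi(r)$ is strictly log-concave and vanishes at $0$ and $\infty$. Let $r^*$ be its maximizer. The set $\{r\psi(r)\le a\}$ has the form $[0,r_1]\cup[r_2,\infty)$, where $0<r_1\le r^*\le r_2$ and $r_i\psi(r_i)\le a$.

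At $r^*$, the concave function $\log\psi$ has $-1/r^*$ as a supergradient. Its slope is therefore at least $-1/r_1$ on $[0,r_1]$, and at most $-1/r_2$ on $[r_2,\infty)$. On the interval with endpoint $r_i$, this gives $\psi(r)\le\psi(r_i)e^{1-r/r_i}$. The two integrals are at most $(e-1)r_1\psi(r_1)$ and $r_2\psi(r_2)$, and these sum to at most $ea$. ■
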